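\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Nb}{\widehat{\mathbb N}_0}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\supp}{supp}

\title{Preference domains for coalition strategy-proof anonymous\\
social choice in a countably infinite society}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask on which preference domains, over finitely many alternatives, a countably
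infinite society has a social choice function that is unanimous, coalition
strategy-proof and invariant under all permutations of the voters. For strict
preferences we prove that this happens exactly when the domain has a \emph{fallback
order}, a partial order of alternatives that determines what each voter vetoes.
Neither richness of the domain nor tops-onlyness is assumed. On path-connected strict
domains the criterion becomes a condition on a rooted tree, testable in polynomial
time. On general strict domains, deciding it is NP-complete. The infinite society can
fail where all finite ones succeed: a minimally rich strict domain with $81$
alternatives has such a function for every finite society and none for the countably
infinite one. Finally we admit indifference and drop unanimity. Provided that no two
alternatives are tied in every preference, there are continuum many anonymous coalition
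strategy-proof functions if three preferences can simulate binary choice with
indifference, and at most countably many otherwise.
\end{abstract}

\section{Introduction}

This paper deals with a countably infinite society that must choose one of finitely many
alternatives. The choice is required to be anonymous, in the strong sense of invariance
under every permutation of the voters, and immune to manipulation by coalitions.

For two alternatives, Basile, Bhaskara Rao and Rao \cite{BBR} determine all such social
choice functions. They correspond to the super order closed subsets of an infinite
triangular grid $G$. Two features of this grid prompt our questions. The first is the
vertex $(\infty,\infty)$: once both alternatives have infinitely many supporters, the
society cannot tell which side is larger. The second is the presence of infinite
zigzags, which yield continuum many rules.

With two alternatives the first feature is harmless, since either outcome can be
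assigned to that vertex. With more alternatives there is one such vertex for every
nonempty set of admissible preferences, and the outcomes assigned to them have to fit
together. \emph{On which domains can this be done, and are they the domains on which
large finite societies can choose anonymously and without manipulation?} The second half
of the question tests the use of a countable electorate as a model of a large one.

On the universal strict domain with at least three alternatives, unanimous coalition
strategy-proof functions are governed by ultrafilters (see Mihara \cite{Mihara} and the
discussion in \cite{BBR}) and cannot be anonymous. Some restriction of the domain is
therefore needed. The closest work on which restrictions are needed concerns finite
societies and individual strategy-proofness. Chatterji, Sanver and Sen \cite{CSS} derive
semi-single-peakedness on a tree from the existence of an anonymous, unanimous,
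strategy-proof and tops-only rule for an even number of voters on a path-connected
domain. Chatterji and Mass\'o \cite{CM}, under a different richness condition, derive
semilattice single-peakedness, and Bonifacio and Mass\'o \cite{BM} describe the
corresponding rules. Chatterji and Zeng \cite{CZ} classify unidimensional domains, again
by means of tops-only rules. For an atomless population, where shares of voters can be
measured, Hellwig \cite{Hellwig} studies group strategy-proofness on the single-peaked
domain.

Our hypotheses differ from those of the finite theory, because the society is infinite
and coalitions may deviate. In exchange we obtain a necessary and sufficient condition
that applies to every strict domain and does not presuppose tops-onlyness. The results
have three components.

First, a strict domain has a unanimous, anonymous, coalition strategy-proof function for
the countable society if and only if it has a fallback order (Theorem \ref{main}). On
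path-connected domains the criterion reduces to a condition on a rooted tree (Theorem
\ref{tree}). Dispensing with tops-onlyness matters: on some path-connected domains such
functions exist and none of them is tops-only (Example \ref{projects}).

The route to this result passes through population monotonicity, the solidarity
principle of Thomson \cite{Thomson}. Gordon \cite{Gordon} showed, on general domains,
that this principle together with efficiency leads to coalitional strategy-proofness, to
dependence on the set of reported preferences alone, and to a status quo. Proposition
\ref{selection}(a) and one direction of Corollary \ref{solidarity} are in substance his.
We add that in a countable society anonymity and incentives force solidarity at the
vertices described above, and we identify the strict domains on which it is attainable.

Second, possibility in the countable society implies possibility in every finite one,
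but the converse is false (Theorem \ref{gap}). The same construction shows that
recognizing the admissible strict domains is NP-complete (Theorem \ref{np}). It borrows
a device from promise constraint satisfaction, the use of thresholds at one third to
separate ``one in three'' from ``not all equal'' (see Brakensiek and Guruswami
\cite{BG}). The gap is also analogous to the one between symmetric and totally symmetric
operations in constraint satisfaction (see Kun and Szegedy \cite{KS}).

Third, we return to the zigzags. Among weak domains in which no two alternatives are
always tied, uncountably many anonymous coalition strategy-proof functions, unanimous or
not, exist only when the binary model of \cite{BBR} can be simulated inside the domain
(Theorem \ref{count}).

Section \ref{model} fixes the notation. Section \ref{thick} studies the profiles that
generalize the vertex $(\infty,\infty)$, and Section \ref{orders} characterizes the
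domains. Section \ref{finite} compares finite and infinite societies, and Section
\ref{weak} admits indifference. Conclusions are drawn in Section \ref{conclusions}. The
longer verifications are collected in the Appendix.

\section{The model and basic notation}\label{model}

Let $X$ be a finite set of at least two alternatives. A \emph{domain} $\D$ is a nonempty
set of complete and transitive relations on $X$. For $R\in\D$ we write $\succsim_R$,
$\succ_R$, $\sim_R$ with the usual meaning. A \emph{society} $N$ is either a nonempty
finite set or $\N=\{1,2,\dots\}$. A social choice function, briefly scf, is a map
$\phi:\D^N\to X$.

\begin{definition}[Coalitional strategy-proofness and anonymity]
A nonempty coalition $K\subseteq N$ \emph{manipulates} the profile $P$ through the
profile $Q$ if $Q_i=P_i$ for $i\notin K$ and $\phi(Q)\succ_{P_i}\phi(P)$ for $i\in K$.
The scf $\phi$ is \emph{CSP} if this never happens. It is \emph{anonymous} if
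$\phi(P\circ\pi)=\phi(P)$ for all profiles $P$ and all permutations $\pi$ of $N$.
\end{definition}

Until Section \ref{weak} the domain is \emph{strict}, that is, it consists of linear
orders. It is \emph{minimally rich} if every alternative is the top of some preference
in it. A scf is \emph{unanimous} if it selects the common top whenever there is one, and
\emph{tops-only} if it depends only on the voters' tops. We set
\[
\Phi(\D,N)=\{\phi:\D^N\to X:\ \phi\text{ is unanimous, anonymous and CSP}\}.
\]
For a nonempty $S\subseteq\D$ we write $x\gg_S y$, and say that $x$ \emph{dominates} $y$
for $S$, if $x\succ_R y$ for every $R\in S$.

As in \cite{BBR}, upper sets of a poset are called super order closed (SOC), and
$\up x=\{y:y\ge x\}$. A \emph{committee} is a SOC subset of $(2^N,\subseteq)$. It is
anonymous if it is invariant under the permutations of $N$. Finally
$\Nb=\{0,1,2,\dots\}\cup\{\infty\}$.

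\section{Thick profiles and solidarity}\label{thick}

The \emph{support} of a profile $P$ is $\supp P=\{P_i:i\in N\}$. A profile of the
society $\N$ is \emph{thick} if each preference in its support is held by infinitely
many voters.

\begin{definition}[Solidary selection]
A map $g$ from the nonempty subsets of $\D$ to $X$ is a \emph{solidary selection} if
\begin{enumerate}
\item[(U)] $g(\{R\})$ is the top of $R$, for every $R\in\D$;
\item[(M)] $g(S)\succsim_R g(S')$ whenever $R\in S\subseteq S'$;
\item[(E)] there are no $S,S'$ with $g(S')\gg_S g(S)$.
\end{enumerate}
For any society we put $\phi_g(P)=g(\supp P)$.
\end{definition}

\begin{proposition}[Reduction to selections]\label{selection}
Let $\D$ be a strict domain.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is a solidary selection, then $\phi_g\in\Phi(\D,N)$ for every society $N$.
\item Every $\phi\in\Phi(\D,\N)$ agrees on the thick profiles with $\phi_g$ for a unique
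solidary selection $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Anonymity is clear, and unanimity follows from (U) and (E). Suppose that $K$
manipulates $P$ through $Q$. Put $S=\supp P$, $S'=\supp Q$, $y=g(S')$ and
$z=g(S\cup S')$. For $i\in K$, condition (M) gives
$y\succ_{P_i}g(S)\succsim_{P_i}z$. In particular $y\ne z$, and so (M) also gives
$y\gg_{S'}z$. Each member of $S\setminus S'$ is the true preference of a voter in $K$.
Hence $y\gg_{S\cup S'}z$, against (E).

(b) Two thick profiles with the same support $S$ differ by a permutation. Let $g(S)$ be
their common outcome. Unanimity gives (U). Let $R\in S\subseteq S'$. At a thick profile
with support $S$, the voters with preference $R$ can split into infinite groups, one
reporting $R$ and one for each member of $S'\setminus S$. The result is a thick profile
with support $S'$, so CSP gives (M). The whole society can move from any thick profile
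to any other, so CSP gives (E).
\end{proof}

A \emph{variable-population rule} assigns an alternative to each profile of each
nonempty finite subset of $\N$. It is \emph{efficient} if its outcome at $P$ is never
dominated for $\supp P$. It is \emph{population-monotonic} if, when new voters arrive,
the incumbents are all weakly better off or all weakly worse off.

\begin{corollary}[Incentives and solidarity]\label{solidarity}
Let $\D$ be strict and minimally rich. Then $\Phi(\D,\N)\neq\varnothing$ if and only if
$\D$ has an efficient, population-monotonic variable-population rule.
\end{corollary}

\begin{proof}
A solidary selection $g$ is onto $X$ by (U). Thus $\phi_g$ is efficient by (E) and
population-monotonic by (M).

Conversely, take an efficient, population-monotonic rule. Arrivals leave all incumbents
weakly worse off, since otherwise the old outcome would be dominated. Merge two profiles
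with the same support and disjoint sets of voters. Everybody weakly prefers each of the
two old outcomes to the new one, so by efficiency the three coincide. Any two profiles
with the same support can be compared in this way with a third. Hence the rule has the
form $g(\supp P)$, and $g$ satisfies (U), (M) and (E). Proposition \ref{selection}
completes both directions.
\end{proof}

\section{The admissible domains: fallback orders}\label{orders}

Let $Y\subseteq X$ contain the top of every preference in $\D$, and let $\le$ be a
partial order on $Y$. We read $x<y$ as ``$y$ is a fallback for $x$''. A preference $R$
\emph{accepts} $x\in Y$ if it ranks $x$ above all its fallbacks, and vetoes $x$
otherwise. We write
\begin{gather*}
A(R)=\{x\in Y: x\succ_R y\text{ for all }y>x\},\\
A(S)=\bigcap_{R\in S}A(R),\qquad S_x=\{R\in\D:x\in A(R)\}.
\end{gather*}
Every preference accepts its own top and the maximal elements of $Y$.

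\begin{definition}[Fallback order]
The poset $(Y,\le)$ is a \emph{fallback order} for $\D$ if every nonempty
$S\subseteq\D$ satisfies
\begin{enumerate}
\item[(F)] some element $g(S)$ of $A(S)$ dominates, for $S$, all other elements of
$A(S)$, and no element of $Y$ dominates $g(S)$ for $S$.
\end{enumerate}
This element is unique, and we call $g$ the selection of the order. The order is
\emph{closed} if the sets $S_x$, $x\in Y$, are nonempty and
$x\le y\Leftrightarrow S_x\subseteq S_y$.
\end{definition}

In words, any group of voters agrees on the best alternative among those that survive
its vetoes, and this alternative is efficient within $Y$.

\begin{theorem}[Characterization of the domains]\label{main}
Let $\D$ be any strict domain. Then $\Phi(\D,\N)\ne\varnothing$ if and only if $\D$ has
a fallback order. More precisely:
\begin{enumerate}[label=(\alph*)]
\item the selection of a fallback order is solidary;
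\item every $\phi\in\Phi(\D,\N)$ agrees on the thick profiles with $\phi_g$, where $g$
is the selection of a unique closed fallback order.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set $Y$ contains all tops and all values of $g$, so the last clause of (F) gives
(U) and (E). If $S\subseteq S'$, then $g(S')\in A(S')\subseteq A(S)$, which gives (M).
By Proposition \ref{selection}(a), $\Phi(\D,\N)\ne\varnothing$.

(b) Let $g$ be given by Proposition \ref{selection}(b), and let $Y$ be its range. By (U)
it contains all tops. If $g(S)=g(S')=x$, then $g(S\cup S')=x$, for otherwise (M) would
give $x\gg_{S\cup S'}g(S\cup S')$. Hence each $x\in Y$ has a largest set $M_x$ with
$g(M_x)=x$. These sets are distinct, so
\[
x\le y\quad\Longleftrightarrow\quad M_x\subseteq M_y
\]
defines a partial order on $Y$.

We claim that $S_x=M_x$. If $R\in M_x$ and $y>x$, then (M) gives
$x=g(M_x)\succ_R g(M_y)=y$. Thus $R$ accepts $x$. Conversely, let $R$ accept $x$ and put
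$y=g(M_x\cup\{R\})$. Then $M_x\cup\{R\}\subseteq M_y$, so $y\ge x$. All members of
$M_x\cup\{R\}$ accept $x$. If $y>x$ they would all prefer $x$ to $y$, against (E). So
$y=x$ and $R\in M_x$, which proves the claim.

Now $S\subseteq M_{g(S)}$ says that $g(S)\in A(S)$. If $y\in A(S)$, then
$S\subseteq M_y$, and (M) gives $g(S)\succsim_R y$ for all $R\in S$. Together with (E)
this is (F). The order is closed by construction.

For uniqueness, take any closed fallback order with selection $g$. For each of its
elements $x$ we have $A(S_x)=\up x$, and hence $g(S_x)=x$. Also, $g(S)=x$ implies
$S\subseteq S_x$. So the underlying set is the range of $g$ and $S_x=M_x$, and these
data determine the order.
\end{proof}

\begin{remark}
In a closed fallback order every $A(R)$ is SOC, and $g(\D)$ is the greatest element. It
is the status quo of \cite{Gordon}. The two strict preferences on $\{a,b\}$ have the two
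closed fallback orders $a<b$ and $b<a$, one for each outcome at the vertex
$(\infty,\infty)$. If a fallback order is a join-semilattice and each preference accepts
only its top and the fallbacks of its top, then $g(S)$ is the supremum of the tops, the
rule studied in \cite{CM,BM}.
\end{remark}

In general a voter may accept much more than this, and the rule may have to use that
information.

\begin{example}[No admissible scf is tops-only]\label{projects}
Let $X=\{u,x_1,\dots,x_k\}$ with $k\ge3$. Let $\D$ consist of the linear orders in which
the projects $x_i$ ranked above $u$ appear by increasing index. Below $u$ there is no
restriction. The order whose only strict relations are $x_i<u$ is a fallback order. It
selects the first project that everybody prefers to $u$, or $u$ if there is none.

Let $g$ be any solidary selection and put $w=g(\D)$. Choose $i<j$ with
$w\notin\{x_i,x_j\}$, and take preferences
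\[
R=(x_i,x_j,u,\dots),\qquad R'=(x_i,u,\dots),\qquad R''=(x_j,u,\dots),
\]
with $w$ immediately after $u$ if $w\neq u$. By (M), every member of a set $S$ ranks
$g(S)$ at least as high as $w$. Then (E) forces $g(\{R,R''\})=x_j$ and
$g(\{R',R''\})=u$, although $R$ and $R'$ have the same top. So $\Phi(\D,\N)$ is nonempty
and contains no tops-only scf.
\end{example}

Condition (F) makes sense for any family $(A(R))_{R\in\D}$ of subsets of $Y$, with
$A(S)$ and $S_x$ defined as before. It involves exponentially many sets $S$, but few of
them need to be inspected.

\begin{lemma}[Pair test]\label{test}
Suppose that the sets $A(R)\subseteq Y$ have a common element. Then (F) holds for all
nonempty $S$ as soon as it holds for the nonempty sets of the forms $S_x\cap S_y$ and
$\{R\in S_x:y\succ_R x\}$, where $x,y\in Y$.
\end{lemma}

\begin{proof}
See Appendix \ref{ptest}.
\end{proof}

Following \cite{CSS,CZ}, call $x$ and $y$ \emph{adjacent} if $\D$ contains preferences
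$(x,y,\dots)$ and $(y,x,\dots)$ that coincide from the third place on. The domain is
\emph{path-connected} if the resulting graph on $X$ is connected. In statements about
computation, a domain is given as the list of its preferences.

\begin{theorem}[Path-connected domains]\label{tree}
Let $\D$ be strict and path-connected. Then $\Phi(\D,\N)\ne\varnothing$ if and only if
the adjacency graph is a tree and, for some $u\in X$, the sets
\[
A(R)=\{x\in X: R\text{ strictly decreases along the path from $x$ to $u$}\}
\]
satisfy (F), with $Y=X$, for every nonempty $S$. Every solidary selection $g$ is
obtained in this way with $u=g(\D)$. The condition can be tested in polynomial time.
\end{theorem}

\begin{proof}
See Appendix \ref{ptree}.
\end{proof}

In particular every preference declines along the path from its top to $u$. This is the
first of the two conditions that define semi-single-peakedness in \cite{CSS}, obtained
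here without tops-onlyness. The second asks that every alternative off that path be
ranked below its projection on the path. It can fail, as the preference $R$ of Example
\ref{projects} shows. That domain is path-connected, its tree being the star with centre
$u$.

\section{Finite societies and the countable society}\label{finite}

By Proposition \ref{selection}, possibility in $\N$ implies possibility in every finite
society. The most familiar source of finite possibility, majority voting, also carries
over to $\N$. The next construction is of the kind used on Condorcet domains by Puppe
and Slinko \cite{PS}.

\begin{example}[Domains with Condorcet winners]
Suppose that every profile in $\D$ with an odd number of voters has a Condorcet winner.
Fix $R^*\in\D$. Let $g(S)$ be the winner when there is one voter for each member of $S$
and there are $|S|-1$ further voters with preference $R^*$. Conditions (U) and (E) are
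immediate. Let $S\subseteq S'$ and $x=g(S)\ne y=g(S')$. If $x\succ_{R^*}y$, the victory
of $y$ requires $y\gg_{S'}x$, against (E). So $y\succ_{R^*}x$, and the victory of $x$
requires $x\gg_S y$. This is (M).
\end{example}

In general, however, finite possibility does not carry over.

\begin{theorem}[Every finite society, but not the infinite one]\label{gap}
There is a minimally rich strict domain $\D$ on $81$ alternatives such that
$\Phi(\D,N)$ contains a tops-only scf for every finite society $N$, whereas
$\Phi(\D,\N)=\varnothing$.
\end{theorem}

\begin{theorem}[Recognition]\label{np}
Deciding whether a given strict domain $\D$ satisfies $\Phi(\D,\N)\neq\varnothing$ is
NP-complete. It remains so for minimally rich domains.
\end{theorem}

\subsection{The domain of a triple system}

A \emph{triple system} $H$ is a nonempty finite family of three-element sets, any two of
which share at most one element. Its \emph{points} are the elements of the triples. An
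\emph{exact transversal} is a set of points that meets every triple exactly once.
Enumerate each triple as $c=\{c(0),c(1),c(2)\}$, with indices taken modulo $3$.

The alternatives are a status quo $u$, two alternatives $v^-,v^+$ for each point $v$,
and three alternatives $c^0,c^1,c^2$ for each triple $c$. Put
\[
X_v=\{v^-,v^+\},\qquad X_c=\{c^0,c^1,c^2\}\cup\bigcup_{v\in c}X_v.
\]
Within $X_c$, give the \emph{label} $j$ to the alternatives $c^j$, $c(j)^+$ and
$c(j+1)^-$.

For a point $v$ and $e\in\{-1,0,1\}$, let $L_v^e$ list, in a fixed order, the
alternatives $c^{j+e}$ for all pairs $(c,j)$ with $c(j)=v$. Each alternative $x$
receives a list $h(x)$:
\begin{align*}
h(u)&=(u),&
h(v^+)&=(v^+,\,L_v^0,\,L_v^1,\,v^-,\,L_v^{-1},\,u),\\
h(c^j)&=(c^j,\,c^{j+1},\,c^{j+2},\,u),&
h(v^-)&=(v^-,\,L_v^{-1},\,v^+,\,L_v^0,\,L_v^1,\,u).
\end{align*}
For $x,w\in X$, the preference $R_{x,w}$ begins with $h(x)$, continues with $w$ if $w$
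has not yet appeared, and ends with the remaining alternatives in a fixed order. Let
$\D_H$ be the set of these preferences. It is minimally rich and has at most $|X|^2$
members.

\begin{lemma}[Possibility lemma]\label{yes}
Let $N$ be a society, and let each point $v$ have a committee $\F_v$ with
$\varnothing\notin\F_v$. Suppose that, for every triple $c$ and every partition of $N$
into possibly empty sets $N_0,N_1,N_2$, exactly one or two of the relations
$N_j\in\F_{c(j)}$ hold. Then $\D_H$ has a unanimous, tops-only CSP scf for $N$ that is
invariant under every permutation preserving all the committees.
\end{lemma}

\begin{proof}
See Appendix \ref{pyes}.
\end{proof}

\begin{lemma}[Transversal lemma]\label{no}
Let $H$ be the disjoint union of two copies of a triple system $H_0$. If
$\Phi(\D_H,\N)\neq\varnothing$, then $H_0$ has an exact transversal.
\end{lemma}

\begin{proof}
See Appendix \ref{pno}.
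\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $H_0$ be the M\"obius--Kantor configuration, with points $\mathbb Z_8$ and the eight
triples $\{v,v+1,v+3\}$. The differences $\pm1,\pm2,\pm3$ are distinct modulo $8$, so
this is a triple system. Let $H$ consist of two disjoint copies of it. Then $\D_H$ has
$1+2(16+24)=81$ alternatives.

Each point lies in three triples, so an exact transversal of $H_0$ would have $8/3$
elements. By Lemma \ref{no}, $\Phi(\D_H,\N)=\varnothing$.

For a society of $n$ voters put, in both copies,
\[
\F_v=\{E:|E|>n/3\}\quad(v\text{ odd}),\qquad
\F_v=\{E:|E|\ge n/3\}\quad(v\text{ even}).
\]
Every triple contains an odd point and an even point. If all three relations
$N_j\in\F_{c(j)}$ held there would be more than $n$ voters, and if none held there would
be fewer than $n$. Lemma \ref{yes} applies, and the committees are anonymous.
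\end{proof}

\begin{remark}
The last argument works on $\N$ if $|E|/n$ is replaced by a finitely additive
probability $\lambda$ on $2^{\N}$. It gives a unanimous CSP scf invariant under all
permutations that preserve $\lambda$. The impossibility is therefore due to full
anonymity, which leaves no way of expressing ``one third of the voters''.
\end{remark}

\begin{proof}[Proof of Theorem \ref{np}]
By Theorem \ref{main} a fallback order is a certificate, and by Lemma \ref{test} it can
be verified in polynomial time.

Deciding whether a family of three-element sets has an exact transversal is NP-complete.
This is one-in-three satisfiability without negations (Schaefer \cite{Schaefer};
\cite[problem LO4]{GJ}). We first turn such a family into a triple system. For every set
$c$ and every $v\in c$, take new points $v_c,p,q,r,s$ and the triples
\[
\{v,p,q\},\quad\{v,r,s\},\quad\{v_c,p,r\},\quad\{v_c,q,s\}.
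\]
Then replace $c$ by $\{v_c:v\in c\}$. Comparing the first two triples with the last two
shows that an exact transversal contains both of $v,v_c$ or neither. Each case extends
to the four triples, by taking respectively none of $p,q,r,s$, or $p$ and $s$. So the
resulting triple system $H_0$ has an exact transversal if and only if the original
family has one.

Let $H$ consist of two disjoint copies of $H_0$. The domain $\D_H$ can be written down
in polynomial time. If $\Phi(\D_H,\N)\ne\varnothing$, then $H_0$ has an exact
transversal by Lemma \ref{no}. Conversely, an exact transversal of $H_0$ gives one, say
$W$, of $H$. Let $\F_v=\{\N\}$ for $v\in W$, and let $\F_v$ consist of all nonempty
coalitions otherwise. Consider a triple with $c(j)\in W$. If $N_j=\N$, only the relation
with index $j$ holds. If not, that relation fails and at least one of the other two
holds. Lemma \ref{yes} gives $\Phi(\D_H,\N)\neq\varnothing$.
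\end{proof}

\section{Indifference and the number of rules}\label{weak}

We now admit weak preferences and, as in \cite{BBR}, do not require unanimity. By
\cite[Theorem 5.3]{BBR}, the anonymous CSP scfs for $\N$ on the three weak orders of
$\{a,b\}$ are in bijection with the SOC subsets of the grid $G$. This poset contains the
infinite antichain $\{(k,k):k=0,1,\dots\}$, whose subsets generate distinct SOC sets.
Hence there are continuum many binary scfs. The next theorem shows that a domain has
uncountably many scfs only if these binary ones can be transplanted to it.

\begin{theorem}[Dichotomy]\label{count}
Let $\D$ be a domain in which no two distinct alternatives are indifferent for every
preference. If there are alternatives $a,b$ and three distinct preferences in $\D$ with
\begin{equation}\label{triple}
a\succ_{R_1}b,\qquad a\sim_{R_2}b,\qquad b\succsim_{R_3}a,
\end{equation}
then there are exactly $2^{\aleph_0}$ anonymous CSP scfs $\D^{\N}\to X$. Otherwise there
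are at most countably many.
\end{theorem}

\begin{proof}
See Appendix \ref{pcount}.
\end{proof}

In particular every strict domain has at most countably many such scfs. If it contains
at least two preferences, adding complete indifference raises their number to the
continuum.

\section{Conclusions}\label{conclusions}

The vertex $(\infty,\infty)$ causes no difficulty in binary choice, but its counterparts
decide whether anonymous choice among more alternatives is possible at all. At thick
profiles a fully anonymous society can use only the set of reported preferences. On
strict domains, unanimity and coalitional strategy-proofness then force the system of
vetoes described by a fallback order. Theorem \ref{gap} shows that this is strictly more
demanding than possibility in all finite societies. An impossibility theorem for the
fully anonymous countable model therefore need not hold in any finite electorate.

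Our existence results concern strict preferences, and Theorem \ref{main} describes the
scfs only at thick profiles. We have not determined whether the gap of Theorem \ref{gap}
can occur on a path-connected domain.

\section{Appendix: proofs}

\subsection{Proof of the pair test, Lemma \ref{test}}\label{ptest}

Let $S$ be nonempty. Then $A(S)\neq\varnothing$. For $x,y\in A(S)$, the set
$S'=S_x\cap S_y$ contains $S$, and $x,y\in A(S')\subseteq A(S)$. So $g(S')$ belongs to
$A(S)$, and every member of $S$ weakly prefers it to both $x$ and $y$. Since $A(S)$ is
finite, some $x\in A(S)$ dominates all its other elements for $S$.

Suppose that $y\gg_S x$ for some $y\in Y$. Then $S''=\{R\in S_x:y\succ_Rx\}$ contains
$S$, and $x\in A(S'')$. Since $y\gg_{S''}x$, we have $g(S'')\ne x$. Hence $g(S'')$ is an
element of $A(S)$ that dominates $x$ for $S$, a contradiction. \qed

\subsection{Proof of Theorem \ref{tree} on path-connected domains}\label{ptree}

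The proof of Theorem \ref{main}(a) uses only (F), so the condition is sufficient. There
are $|X|$ choices of $u$, and each can be tested by Lemma \ref{test} because $u$ belongs
to every $A(R)$.

For necessity, let $g$ be a solidary selection and take the closed fallback order
associated with $\phi_g$. The domain is minimally rich, so $Y=X$. For adjacent $x,y$ fix
preferences $R_{xy}=(x,y,\dots)$ and $R_{yx}=(y,x,\dots)$ that witness adjacency. We use
the following consequence of (F).
\begin{itemize}
\item[$(*)$] If $R$ accepts the top $y$ of $R'$, then $g(\{R,R'\})=y$. Hence $R$ prefers
$y$ to every other alternative accepted by both $R$ and $R'$.
\end{itemize}

Adjacent alternatives are comparable. Otherwise $R_{xy}$ and $R_{yx}$ would both accept
$x$ and $y$, against $(*)$.

Let $x<y$ be adjacent. Then $R_{yx}$ accepts every $z>x$. This is clear for $z=y$. For
$z\ne y$, the preference $R_{xy}$ accepts $z$ because $A(R_{xy})$ is SOC, and the two
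preferences agree on all comparisons involving $z$. We claim that, for every $R\in\D$,
\begin{equation}\label{step}
x\in A(R)\quad\Longleftrightarrow\quad y\in A(R)\ \text{ and }\ x\succ_R y .
\end{equation}
The forward implication holds because $y>x$ and $A(R)$ is SOC. Assume the right-hand
side, and let $z$ be the $R$-best element of $\up x$. Then $R$ accepts $z$. If $z\ne x$,
then $R_{yx}$ accepts $z$ too, while $z\succ_Rx\succ_Ry$. This contradicts $(*)$, so
$z=x$ and \eqref{step} is proved.

Suppose that $x$ had a second neighbour $z>x$. Then $R_{zx}$ accepts $y$ and prefers $x$
to $y$, so it accepts $x$ by \eqref{step}. But it prefers the fallback $z$ to $x$, a
contradiction. Thus each vertex has at most one higher neighbour.

A vertex of a cycle that is minimal among the vertices of that cycle would have two
higher neighbours. So the graph is a tree. It has $|X|-1$ edges, hence exactly one
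vertex has no higher neighbour, and this must be the greatest element $u=g(\D)$. The
path from any $x$ to $u$ is therefore increasing. Applying \eqref{step} along it gives
the stated form of $A(R)$. \qed

\subsection{Proof of the possibility lemma, Lemma \ref{yes}}\label{pyes}

The following facts are read off the lists $h(x)$.
\begin{enumerate}[label=(H\arabic*)]
\item A preference ranks a given element of $X_v$ above $u$ if and only if its top is in
$X_v$. It ranks $c^j$ above $u$ if and only if its top is in $X_c$.
\item A preference whose top has label $j$ in $X_c$ has
$c^j\succ c^{j+1}\succ c^{j+2}$.
\item If $v=c(j)$, a preference with top in $X_v$ has $v^+\succ c^j$ and
$v^-\succ c^{j-1}$.
\end{enumerate}

Suppose that all tops of $P$ lie in $X_c$. Let $N_j(P)$ be the set of voters whose top
has label $j$, and say that $j$ \emph{passes} if $N_j(P)\in\F_{c(j)}$. One or two labels
pass. So there is exactly one $j=j_c(P)$ such that $j$ passes and $j+1$ does not. Define
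$\phi(P)$ by the first clause that applies.
\begin{enumerate}
\item If all tops lie in some $X_v$, choose $v^+$ when the set of voters with top $v^+$
belongs to $\F_v$, and $v^-$ otherwise.
\item If all tops lie in some $X_c$, choose $c^{j_c(P)}$.
\item Otherwise choose $u$.
\end{enumerate}
The triple in clause 2 is unique, because for $c\ne c'$ the set $X_c\cap X_{c'}$ is
empty or equal to some $X_v$. The scf is tops-only and has the required invariance.
Partitions with two empty parts show that $N\in\F_v$ for every $v$, and unanimity
follows. By (H1) every voter weakly prefers $\phi(P)$ to $u$. Moreover,
\begin{equation}\label{bound}
\text{if all tops of $P$ lie in $X_c$, then }\ \phi(P)\succsim_{P_i}c^{j_c(P)}\
\text{ for all }i.
\end{equation}
This is trivial under clause 2. Under clause 1 we have $v=c(j)$ for some $j$, and
$N_{j+1}(P)=\varnothing$. If $j$ passes, then $j_c(P)=j$ and $\phi(P)=v^+$. If not, then
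$j-1$ passes, $j_c(P)=j-1$ and $\phi(P)=v^-$. In both cases (H3) gives \eqref{bound}.

Suppose that $K$ manipulates $P$ through $Q$, and put $y=\phi(Q)$. Then
$y\succ_{P_i}u$ for $i\in K$, so $y\neq u$.

Let $y\in X_v$. All tops of $Q$ lie in $X_v$, and by (H1) so do all tops of $P$. Thus
$\phi(P)$ is the other element of $X_v$, and the members of $K$ have top $y$ at $P$.
Every voter with top $y$ at $Q$ therefore has top $y$ at $P$. Since $\F_v$ is SOC, this
gives $\phi(P)=y$, a contradiction.

Let $y=c^l$. All tops of $Q$ lie in $X_c$, and by (H1) so do all tops of $P$. Put
$j=j_c(P)$. By \eqref{bound}, $c^l\succ_{P_i}c^j$ for $i\in K$, so $l\ne j$.
\begin{itemize}
\item If $l=j+1$, then (H2) gives $K\subseteq N_{j+1}(P)$. Hence
$N_{j+1}(Q)\subseteq N_{j+1}(P)$, and $l$ does not pass at $Q$.
\item If $l=j-1$, then (H2) gives $K\cap N_j(P)=\varnothing$. Hence
$N_j(Q)\supseteq N_j(P)$, and $l+1$ passes at $Q$.
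\end{itemize}
Both conclusions contradict $l=j_c(Q)$. \qed

\subsection{Proof of the transversal lemma, Lemma \ref{no}}\label{pno}

Let $g$ be a solidary selection on $\D_H$. It is onto $X$, so by (E) no alternative
dominates $g(S)$ for $S$. Put $w=g(\D_H)$. We work in a copy of $H_0$ none of whose
alternatives $v^\pm$, $c^j$ equals $w$. For alternatives of this copy write
$R_x=R_{x,w}$ and $g[x_1,\dots,x_k]=g(\{R_{x_1},\dots,R_{x_k}\})$.

Inspection of the lists, together with (E), gives
\[
g[v^-,v^+]\in\{v^-,v^+\},\qquad g[c^{j-1},c^j]\in\{c^{j-1},c^j\},\qquad
g[c^0,c^1,c^2]\in\{c^0,c^1,c^2\}.
\]

\emph{Step 1. Each triple $c$ has exactly one index $j$ with $g[c^{j-1},c^j]=c^{j-1}$.}

Let $g[c^0,c^1,c^2]=c^k$. Condition (M) for $R_{c^k}$ gives
$g[c^{k-1},c^k]=g[c^k,c^{k+1}]=c^k$. The preference $R_{c^{k+2}}$ ranks $c^k$ above
$c^{k+1}$, so (M) gives $g[c^{k+1},c^{k+2}]=c^{k+2}$. The required index is $j=k+1$ and
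no other.

\emph{Step 2. If $v=c(j)$, then $g[v^-,v^+]=v^-$ if and only if
$g[c^{j-1},c^j]=c^{j-1}$.}

Put $z=g[v^-,v^+,c^{j-1},c^j]$. By (M), $R_{c^j}$ ranks $z$ at least as high as $w$, so
$z\in\{c^0,c^1,c^2,u,w\}$. Each of the four preferences ranks $c^j$ above $c^{j+1}$ and
$u$. By our choice of the copy, each also ranks $c^j$ above $w$. Hence
$z\in\{c^{j-1},c^j\}$ by (E), and (M) for $R_z$ gives $g[c^{j-1},c^j]=z$.

If $z=c^{j-1}$, then $R_{v^-}$ ranks $z$ above $v^+$, and (M) gives $g[v^-,v^+]=v^-$. If
$z=c^j$, then $R_{v^+}$ ranks $z$ above $v^-$, and (M) gives $g[v^-,v^+]=v^+$.

By the two steps, $\{v:g[v^-,v^+]=v^-\}$ is an exact transversal. \qed

\subsection{Proof of the dichotomy, Theorem \ref{count}}\label{pcount}

Up to a permutation, a profile is determined by the multiplicities of the preferences.
So there are countably many orbits of profiles and at most $2^{\aleph_0}$ anonymous
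scfs.

Assume \eqref{triple}. Let $\rho(R_3)$ be the relation $b\succ a$, and let $\rho(R)$ be
the restriction of $R$ to $\{a,b\}$ for $R\neq R_3$. The map $\rho$ is onto the three
weak orders of $\{a,b\}$, and it preserves strict preference between $a$ and $b$. For an
anonymous CSP binary scf $\psi$, put $\phi(P)=\psi\big((\rho(P_i))_{i\in\N}\big)$. Then
$\phi$ is anonymous, and a manipulation of $\phi$ would give a manipulation of $\psi$.
Distinct $\psi$ give distinct $\phi$ because $\rho$ is onto. This yields $2^{\aleph_0}$
scfs.

Assume now that \eqref{triple} never holds for three distinct preferences, and fix
$R\in\D$. Let $x\sim_Ry$ with $x\neq y$. Some preference is strict on this pair, say
$x\succ_{R_1}y$. The failure of \eqref{triple} then forces $x\succ_{R'}y$ for every
$R'\ne R$. So all members of $\D\setminus\{R\}$ order each indifference class of $R$ in
the same strict way. Let $\widetilde R$ be the linear order that refines $R$ by ordering
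each class in the \emph{opposite} way.

Let $\phi$ be anonymous and CSP. For $\mu\in\Nb^{\D\setminus\{R\}}$, let $f_R(\mu)$ be
the outcome when $R$ occurs infinitely often and the other preferences have
multiplicities $\mu$. We claim that, for the coordinatewise order,
\begin{equation}\label{mono}
\mu\le\nu\quad\Longrightarrow\quad f_R(\mu)\succsim_{\widetilde R}f_R(\nu).
\end{equation}
We may suppose that $x=f_R(\mu)$ and $y=f_R(\nu)$ differ. Take a profile $P$ for $\mu$.
A profile $Q$ for $\nu$ is obtained by giving preferences other than $R$ to a nonempty
set $K$ of the voters with preference $R$, leaving infinitely many of them unchanged.
CSP at $P$ gives $x\succsim_Ry$. If $x\sim_Ry$, the preferences $Q_i$, $i\in K$, all
rank this pair in the same strict way, and CSP at $Q$ shows that they prefer $y$. In
either case $x\succ_{\widetilde R}y$, which proves \eqref{mono}.

Thus the sets $\{\mu:x\succsim_{\widetilde R}f_R(\mu)\}$, $x\in X$, are SOC, and they
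determine $f_R$. We conclude by the argument of Dickson's lemma \cite{Dickson}. Since
$\Nb$ is well ordered, every sequence in it has a nondecreasing subsequence. Taking one
coordinate at a time, the same holds in a finite power of $\Nb$. Such a power has no
infinite antichain and no infinite strictly decreasing sequence. Each of its SOC subsets
is therefore generated by finitely many points, and there are at most countably many of
them. So there are at most countably many possibilities for each $f_R$.

In every profile some preference occurs infinitely often. Hence the finitely many maps
$f_R$ determine $\phi$, and the proof is complete. \qed

\end{document}
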